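# On the Effective Dimension of Arbitrary Data for Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension $d_K$ of a domain, defined through the Kolmogorov $n$-widths of a kernel $K$, controls the excess risk of kernel ridge regression. Known formulas for it, and for the eigenvalue decay of kernel operators, require either the data or the spectral measure of the kernel to be regular. We remove both requirements.

Take any Hölder continuous isotropic kernel on $\mathbb R^d$, $d\ge3$, and any compact domain or compactly supported distribution. We prove that the dimension needed for accuracy $\varepsilon$ is a covering number in position–frequency space, up to a factor $\varepsilon^{o(1)}$ and a constant change of $\varepsilon$. This determines $d_K$ and the eigenvalue decay exponent, and shows that both are bi-Lipschitz invariants of the data. For general translation-invariant kernels the formula can fail, but it holds for almost every bandwidth and orientation.

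On fractals of dimension $s$, the formula reduces to the $s$-dimensional Hausdorff content of the spectrum, and we prove this version in the plane as well. It follows that the ratio of $d_K$ to the kernel-based Minkowski dimension is never smaller on such a fractal than on a cube. This answers a question of Takhanov and disproves his conjecture on the Laplace kernel.

## 1 Introduction

Kernel methods are expected to learn faster when the data have low intrinsic dimension. Takhanov (2026) proposed two ways to measure this dimension for an arbitrary compact support $\Omega$. One is the upper Minkowski dimension $d_\varrho$ in the metric induced by the kernel. The other is the effective dimension $d_K$, read off from Kolmogorov $n$-widths. He proved that $d_K\le d_\varrho$ and that constrained Kernel Ridge Regression (KRR) has excess risk $\mathcal O(n^{-\frac{2+d_K}{2+2d_K}+\varepsilon})$.

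For the Laplace kernel he showed that $d_K=d_\varrho$ on regular domains. Experiments led him to conjecture that $d_K<d_\varrho$ on typical fractals. He also asked how the equality breaks down on irregular domains for other kernels.

Behind this question lies a basic problem: given a kernel and a distribution, find the decay of the eigenvalues. Widom's theorem solves it for general spectral densities and regular data. The theory of Sobolev embeddings treats power-law spectral densities and irregular data. When both are irregular, the answer can depend on arithmetic relations between positions and frequencies (Example 1).

Our main result is that isotropy removes this dependence in dimension three and higher. The eigenvalues and widths are then determined by counting boxes $Q\times Q'$, where $Q$ is a cube of positions, $Q'$ is a cube of frequencies, and their sides are reciprocal.

Section 2 defines this count and proves that it bounds the widths from above. Section 3 contains the converse, which is the main theorem, and examines the role of isotropy. Section 4 evaluates the count on fractals and answers Takhanov's question. The longer proofs are in the Appendix.

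**Related work.** For data with a density, eigenvalues are counted by phase-space volume (Widom, 1963; Landau, 1975). Replacing volume by a count of unit boxes is the principle that Fefferman (1983) developed for differential operators. Janz et al. (2026) give sharp worst-case spectral bounds on cubes for three classes of spectral densities.

For Sobolev spaces, singular measures have been studied through the adaptive partitions of Birman and Solomyak (1967). See Triebel (1997) for Ahlfors regular sets, and Kesseböhmer and Niemann (2021) and Kesseböhmer and Wiegmann (2023) for general measures. These are the closest results we know. They rely on the local structure of Sobolev norms, which a general isotropic kernel lacks. Irregularity in both position and frequency is the subject of fractal uncertainty principles (Dyatlov and Jin, 2017; Bourgain and Dyatlov, 2018), which bound the largest eigenvalue.

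Several of our tools are borrowed. Taylor expansion on a box is the basis of butterfly algorithms (Candès et al., 2009). Lemma 2 is a form of the uniformization of Bourgain (2010). Averaging over similarities comes from intersection theorems for fractals (Mattila, 1995). The planar argument adapts ideas from Falconer's distance problem: multiscale linearization of distances (Orponen, 2017) and removal of bad directions (Keleti and Shmerkin, 2019; Guth et al., 2020).

**Notations.** Constants $C,c>0$ depend only on $d$ unless stated otherwise. We write $f\ll g$ for $f=\mathcal O(g)$, with a constant that may depend on the kernel and the data, and $f\asymp g$ for $f\ll g\ll f$. Balls $B(x,r)$ are closed and Euclidean.

A number is dyadic if it lies in $2^{\mathbb Z}$. Dyadic cubes are half-open, and $\ell(Q)$ is the side of $Q$. For a measure $\kappa$ we put $\hat\kappa(z)=\int e^{iz\cdot\xi}d\kappa(\xi)$. For dyadic $\ell$, $N(\kappa,\ell)$ is the number of dyadic cubes of side $\ell$ with positive measure, and $m(\kappa,\ell)$ is the largest measure of such a cube.

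## 2 Kernel-based effective and phase-space dimensions

Let $K(x,y)=k(x-y)$ be a real continuous positive semidefinite kernel on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem, $k=\hat F$ for a probability measure $F$, the spectral measure. The kernel is *isotropic* if $F$ is rotation invariant. Put
$$R_\varepsilon=\min\{R\ge0: F(|\xi|>R)\le\varepsilon^2\},\qquad \alpha=\sup\{a\ge0: F(|\xi|>R)\ll R^{-2a}\}.$$
The smoothness index $\alpha$ is positive exactly when $k$ is Hölder continuous. It equals $1/2$ for the Laplace kernel and $\nu$ for the Matérn kernel of order $\nu$.

Let $\Omega\subset\mathbb R^d$ be compact and let $\mu$ be a Borel probability measure on $\Omega$. The dimension $d_\varrho$ is the upper Minkowski dimension of $\Omega$ for the pseudometric $\varrho(x,y)=\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H_K}$, where $\mathcal H_K$ is the reproducing kernel Hilbert space (RKHS). The widths are
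$$w_K(n)=\inf_{\dim V\le n}\ \sup_{x\in\Omega}\operatorname{dist}(K(x,\cdot),V),\qquad V\subseteq\mathcal H_K .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\phi\mapsto\int K(\cdot,y)\phi(y)d\mu(y)$ on $L_2(\mu)$. Define
$$n_K(\Omega,\varepsilon)=\min\{n: w_K(n)\le\varepsilon\},\qquad n_K(\mu,\varepsilon)=\min\Big\{n:\sum_{i>n}\lambda_i\le\varepsilon^2\Big\}.$$
From now on $X$ stands for either $\Omega$ or $\mu$, and
$$d_K(X)=\limsup_{\varepsilon\to0}\frac{\log n_K(X,\varepsilon)}{\log(1/\varepsilon)}.$$
For $X=\Omega$ this is Takhanov's effective dimension.

We work with the features $\Phi_x(\xi)=e^{ix\cdot\xi}$. The map $K(x,\cdot)\mapsto\Phi_x$ extends to a real-linear isometry of $\mathcal H_K$ into the complex space $L_2(F)$. Recall also that $\sum_{i>n}\lambda_i$ is the least mean squared distance from $K(x,\cdot)$ to a subspace of dimension at most $n$.

Let $n$ be the least dimension of a complex subspace $V\subseteq L_2(F)$ with $\operatorname{dist}(\Phi_x,V)^2\le\varepsilon^2$, uniformly on $\Omega$ or on average over $\mu$, respectively. The two facts above give $n\le n_K(X,\varepsilon)\le2n$.

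**Definition 1.** A *tile* is a product $Q\times Q'$ of dyadic cubes in $\mathbb R^d$ with $\ell(Q)\ell(Q')=1$. For a finite family $\mathcal T$ of tiles, let
$$u_{\mathcal T}(x)=F\{\xi:(x,\xi)\text{ lies in no tile of }\mathcal T\}.$$
The *phase-space covering numbers* are
$$H(\Omega,\varepsilon)=\min\Big\{|\mathcal T|:\sup_\Omega u_{\mathcal T}\le\varepsilon^2\Big\},\qquad H(\mu,\varepsilon)=\min\Big\{|\mathcal T|:\int u_{\mathcal T}\,d\mu\le\varepsilon^2\Big\}.$$
The *phase-space dimension* is
$$d_{\rm ph}(X)=\limsup_{\varepsilon\to0}\frac{\log H(X,\varepsilon)}{\log(1/\varepsilon)}.$$

Tiles of different shapes may be mixed in one family. One inequality holds for every kernel.

**Theorem 1.** For $\varepsilon\in(0,1)$ we have $n_K(X,2\varepsilon)\le C\log^d(2/\varepsilon)\,H(X,\varepsilon)$. In particular, $d_K(X)\le d_{\rm ph}(X)$.

*Proof.* On a tile with center $(z,z')$,
$$e^{ix\cdot\xi}=e^{iz\cdot\xi}\,e^{i(x-z)\cdot z'}\,e^{i(x-z)\cdot(\xi-z')},\qquad |(x-z)\cdot(\xi-z')|\le d/4 .$$
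For some $p\le C\log(2/\varepsilon)$, the last factor is within $\varepsilon$ of its Taylor polynomial of degree less than $p$. Let $V$ be spanned by the functions $1_{Q'}(\xi)e^{iz\cdot\xi}\xi^\beta$ with $|\beta|<p$, over all tiles of $\mathcal T$. Then $\dim V\le p^d|\mathcal T|$.

Fix $x$ and consider the cubes $Q'$ with $Q\times Q'\in\mathcal T$ and $x\in Q$. The maximal ones are disjoint and have the same union as all of them. Approximating $\Phi_x$ on each maximal cube gives $\operatorname{dist}(\Phi_x,V)^2\le\varepsilon^2+u_{\mathcal T}(x)$. ∎

## 3 $n$-widths and eigenvalues

Our main result reverses Theorem 1.

**Theorem 2.** Let $d\ge3$ and let $K$ be isotropic. For $\varepsilon\in(0,1)$ put $\Lambda=2+\log(1/\varepsilon+R_\varepsilon\operatorname{diam}\Omega)$. Then, for $X=\Omega$ and for every probability measure $X=\mu$ on $\Omega$,
$$n_K(X,\varepsilon)\ \ge\ e^{-C\sqrt{\Lambda\log\Lambda}}\,H(X,3\varepsilon).$$

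**Corollary 1.** Let $d\ge3$ and let $K$ be isotropic with $\alpha>0$. For every compact $\Omega$ and every probability measure $\mu$ on it,
$$d_K(\Omega)=d_{\rm ph}(\Omega),\qquad \liminf_{n\to\infty}\frac{\log(1/\lambda_n)}{\log n}=1+\frac2{d_{\rm ph}(\mu)} .$$
Moreover, if $\varphi X$ is the image of $X$ under a Lipschitz map $\varphi:\Omega\to\mathbb R^d$, then
$$n_K(\varphi X,6\varepsilon)\le\varepsilon^{-o(1)}\,n_K(X,\varepsilon).$$
Thus the effective dimension and the eigenvalue decay exponent are bi-Lipschitz invariants.

*Proof.* Since $\alpha>0$, we have $\Lambda\ll\log(1/\varepsilon)$. Theorems 1 and 2 therefore give $d_K(X)=d_{\rm ph}(X)$. For $a>0$, the inequality $n\lambda_{2n}\le\sum_{i>n}\lambda_i$ shows that $\lambda_n\ll n^{-1-a}$ is equivalent to $\sum_{i>n}\lambda_i\ll n^{-a}$. This gives the second identity.

For each dyadic cube $Q$, the set $\varphi(Q\cap\Omega)$ meets a bounded number of dyadic cubes of side $\ell(Q)$. Replacing $Q$ by these cubes in each tile gives, for any kernel,
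$$H(\varphi X,\varepsilon)\ll H(X,\varepsilon).\tag{1}$$
Now apply Theorem 1 to $\varphi X$ and Theorem 2 to $X$. ∎

**Remark 1.** The eigenvalue exponent is the capacity parameter in the KRR rates of Caponnetto and De Vito (2007). Corollary 1 identifies it for all compactly supported distributions. The invariance holds even for very smooth kernels, whose RKHS is not preserved by Lipschitz changes of variable. Radial kernels on $\mathbb R$ or $\mathbb R^2$ that remain positive semidefinite on $\mathbb R^3$ are covered by embedding the data in $\mathbb R^3$.

Theorem 2 is proved in Appendix A. We split $\mu$ and $F$ into a few pieces that are evenly spread at every scale. For each pair of pieces, either few tiles cover their product, or every tile carries little of its mass. In the second case we show that the features cannot concentrate near a small subspace. For this we estimate the sum of squared eigenvalues,
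$$\mathcal E(\mu,G)=\iint|\hat G(x-y)|^2d\mu(x)d\mu(y)=\iint|\hat\mu(\xi-\xi')|^2dG(\xi)dG(\xi').$$

**Lemma 1.** Let $\mu$ be a probability measure whose support has diameter at most $1$. Let $G$ be a probability measure on $\{R\le|\xi|<2R\}$, where $R\geq 1$ is dyadic and $4R\le2^J$. Put
$$S=\sum_{j=0}^Jm(\mu,2^{-j})\,m(G,2^j).$$

(a) If $d\ge3$ and $G$ is rotation invariant, then $\mathcal E(\mu,G)\le CS$.

(b) For any $d$ and $G$, we have $\mathbb E\,\mathcal E(g\mu,G)\le CS$, where $g=\gamma U$ and $(\gamma,U)$ is uniform on $[1,2]\times O(d)$.

Part (b) extends the formula to all translation-invariant kernels, provided the bandwidth and orientation are generic.

**Theorem 3.** Let $d\ge1$ and $\alpha>0$, without assuming isotropy. For every $X$ and almost every $(\gamma,U)\in(0,\infty)\times O(d)$, we have $d_K(\gamma UX)=d_{\rm ph}(X)$.

Exceptional bandwidths do exist. The next example is modeled on the arithmetic Cantor sets of Dyatlov and Jin (2017).

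**Example 1.** Let $q\ge2$ be an integer, $b=q^2$ and $\mathcal A=\{0,q,\dots,(q-1)q\}$. Put
$$\Omega=\Big\{\sum_{i\ge1}a_ib^{-i}:a_i\in\mathcal A\Big\},\qquad Y_p=\Big\{2\pi\sum_{j=0}^{p-1}c_jb^j:c_j\in\mathcal A\Big\}.$$
Let $F_p$ be the symmetrization of the uniform measure on $Y_p$, and let $F=\sum_{p\ge1}(b-1)b^{-p}F_p$. The mass of $F$ outside $\pm Y_p$ is at most $q^{-2p}$, so $\alpha>0$.

The natural measure $\mu$ on $\Omega$ satisfies $\mu(Q)\ll\min(1,\ell(Q))^{1/2}$. Also, $F_p(Q')\ll q^{-p}\max(1,\ell(Q'))^{1/2}$. Every tile therefore has $\mu\otimes F_p$-mass $\ll q^{-p}$. Since $F\ge3q^{-2p}F_p$, we get $H(\Omega,q^{-p})\gg q^p$, so $d_{\rm ph}(\Omega)\ge1$.

On the other hand, $b$ divides every product $a_ic_j$. For $x\in\Omega$ and $\xi\in Y_p$ this gives
$$x\xi\equiv2\pi\sum_{j<p}c_jy_j(x)\pmod{2\pi},\qquad y_j(x)=\sum_{i\ge j+2}a_ib^{j-i}\in[0,1/b].$$
The reduced phase is at most $2\pi p$. By Taylor's formula, on each of $\pm Y_p$ the function $\Phi_x$ is within $q^{-p}$ of a polynomial of degree $t\le Cp\log q$ in the $p$ digits $c_j$. Hence $n_K(\Omega,2q^{-p})\le4\binom{t+p}{p}\le4(C\log q)^p$, and
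$$d_K(\Omega)\le\frac{\log(C\log q)}{\log q}.$$
For large $q$ this is close to $0$, although almost every dilate of $\Omega$ has effective dimension at least $1$. A kernel that depends on one coordinate gives the same behavior in any $\mathbb R^d$.

## 4 An application to fractals

We say that $\Omega$ *has dimension $s$* if its Hausdorff and upper Minkowski dimensions both equal $s$. All self-similar sets and all compact smooth submanifolds have a dimension in this sense.

Let $\mathcal C_s(\varepsilon)$ be the infimum of $\sum\ell(Q')^s$ over finite families of dyadic cubes of side at least $1$ whose union has $F$-measure at least $1-\varepsilon^2$. This is an $s$-dimensional Hausdorff content of the spectrum, and it does not involve the domain. Put
$$D_K(s)=\limsup_{\varepsilon\to0}\frac{\log\mathcal C_s(\varepsilon)}{\log(1/\varepsilon)}.$$
For $0<s\le t$ we have $\mathcal C_s\le\mathcal C_t\le\mathcal C_s^{t/s}$. We also have $\mathcal C_s(\varepsilon)\ll(1+R_\varepsilon)^s$. So, for $\alpha>0$,
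$$D_K(s)\le D_K(t)\le\frac ts\,D_K(s),\qquad D_K(s)\le\frac s\alpha .\tag{2}$$
In particular, $D_K$ is continuous on $(0,\infty)$.

**Theorem 4.** Let $d\ge2$ and let $K$ be isotropic with $\alpha>0$. If $\Omega$ has dimension $s>0$, then $d_K(\Omega)=D_K(s)$.

*Proof for $d\ge3$.* Let $t>s$. For $\ell\ge1$, the set $\Omega$ meets $\ll\ell^t$ dyadic cubes of side $1/\ell$. Pairing each frequency cube of side $\ell$ with all of them gives $H(\Omega,\varepsilon)\ll\mathcal C_t(\varepsilon)$.

Now let $0<t<s$. Frostman's lemma (Mattila, 1995) gives a probability measure $\mu$ on $\Omega$ with $\mu(B(x,r))\ll r^t$ uniformly in $x$ and $r$. For a family $\mathcal T$ attaining $H(\Omega,\varepsilon)$,
$$\int\sum_{Q\times Q'\in\mathcal T}1_Q(x)\max(1,\ell(Q'))^t\,d\mu(x)\ll|\mathcal T|.$$
Choose $x\in\Omega$ where the integrand is at most its mean. Take the cubes $Q'$ of the tiles with $x\in Q$, enlarged to side $1$ if necessary. They show that $\mathcal C_t(\varepsilon)\ll H(\Omega,\varepsilon)$.

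By continuity, $d_{\rm ph}(\Omega)=D_K(s)$ in every ambient dimension. For $d\ge3$, Corollary 1 finishes the proof. ∎

The proof of Lemma 1(a) fails in the plane, because the convolution of two circle measures is unbounded at the edges of its support. Appendix B gives a different argument for $d=2$.

We can now describe how the equality $d_K=d_\varrho$ behaves on fractals.

**Corollary 2.** Let $K$ and $\Omega$ be as in Theorem 4, with $K$ nonconstant.

(a) The ratio $d_K/d_\varrho$ depends on $\Omega$ only through $s$, and it is nonincreasing in $s$. In particular, if $d_K=d_\varrho$ on a cube, then $d_K=d_\varrho$ on every such $\Omega$.

(b) If $s\le d-1$, then $d_K=s/\alpha$. In this case $d_K=d_\varrho$ if and only if $\alpha\le1$.

*Proof.* Let $\sigma$ be the uniform measure on the unit sphere. For $d\ge2$ we have $1-\hat\sigma(z)\asymp\min(1,|z|^2)$. Hence $\varrho(x,y)\asymp\psi(|x-y|)$, where
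$$\psi(r)^2=\int\min(1,r^2|\xi|^2)\,dF(\xi).$$
The function $\psi$ is nondecreasing. As $r\to0$, it satisfies $\psi(r)\gg r$, $\psi(r)^2\ge F(|\xi|>1/r)$, and $\psi(r)\ll r^a$ for every $a<\min(1,\alpha)$. The Euclidean covering and packing numbers of $\Omega$ are $r^{-s+o(1)}$. It follows that $d_\varrho=s/\min(1,\alpha)$. Part (a) now follows from Theorem 4 and (2).

For (b), we may assume $\alpha<\infty$. Let $a>\alpha$. There are arbitrarily large $R$ with $F(|\xi|>R)>R^{-2a}$. Put $\varepsilon^2=R^{-2a}/2$. Any family admissible for $\mathcal C_s(\varepsilon)$ covers at least half of some sphere about the origin of radius greater than $R$. A cube of side $\ell$ covers at most a fraction $C\min(1,\ell/R)^{d-1}\le C(\ell/R)^s$ of that sphere. Thus $\mathcal C_s(\varepsilon)\gg R^s$, and $D_K(s)\ge s/a$. ∎

**Example 2.** Let $F$ put mass proportional to $4^{-j\alpha}$ uniformly on the sphere of radius $2^j$, for $j\ge0$, where $0<\alpha\le1$. Covering these spheres by unit cubes gives $D_K(s)\le(d-1)/\alpha$. With (2) and Corollary 2(b), we get $D_K(s)=\min(s,d-1)/\alpha$. So this kernel has $d_K<d_\varrho$ on a cube, but $d_K=d_\varrho$ on all sets of dimension at most $d-1$.

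For power-law spectra, no condition on the set is needed. This special case can also be derived from classical bounds for kernel interpolation (Schaback, 1995).

**Corollary 3.** For the Matérn kernel of order $\nu$, we have $d_K(\Omega)=\overline{\dim}_M(\Omega)/\nu$ on every compact $\Omega\subset\mathbb R^d$, $d\ge1$. In particular, the Laplace kernel has $d_K=d_\varrho$ on every compact set.

*Proof.* After embedding we may assume $d\ge3$. The spectral density is $\asymp(1+|\xi|)^{-d-2\nu}$. For dyadic $R\ge1$, let $\Omega$ meet exactly $N$ dyadic cubes of side $1/R$. Pairing them with the $2^d$ cubes of side $R$ at the origin gives $H(\Omega,CR^{-\nu})\le2^dN$. Constants here may depend on $K$.

Conversely, choose one point of $\Omega$ in each of the $N$ cubes. A tile with $\ell(Q')=\ell$ involves at most $\max(1,R/\ell)^d$ of these points. It involves at most a fraction $C\min(1,\ell/R)^d$ of the mass of $\{R\le|\xi|<2R\}$. Hence $H(\Omega,cR^{-\nu})\ge cN$, and Corollary 1 applies. For the Laplace kernel, $\nu=1/2$ and $\varrho(x,y)\asymp|x-y|^{1/2}$ on $\Omega$. ∎

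**Remark 2.** On the Menger sponge, the Laplace kernel has $d_K=2\log20/\log3\approx5.45$, whereas Takhanov's numerical estimate is $4.25$. His greedy algorithm, run on the full domain, has the correct asymptotic exponent (DeVore et al., 2013, Corollary 3.3). The observed gaps are therefore finite-size effects.

On the sphere, the ReLU neural tangent kernel with bias has the same RKHS as the Laplace kernel, with an equivalent norm (Geifman et al., 2020; Chen and Xu, 2021). It therefore also satisfies $d_K=d_\varrho$ on every compact subset of the sphere.

## 5 Conclusions and future research

For Hölder continuous isotropic kernels in dimension at least three, the effective dimension is a covering dimension in phase space. On fractals of dimension $s$, it depends on the set only through $s$, also in the plane. Irregularity of such a support does not improve the exponent in the excess risk bound.

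Two questions remain open. We do not know whether the factor $e^{C\sqrt{\Lambda\log\Lambda}}$ can be replaced by a power of $\Lambda$. It is too large to resolve superpolynomial decay, such as that of the Gaussian kernel. We also do not know whether $d_K=d_{\rm ph}$ for every isotropic kernel with $\alpha>0$ and every compact set in the plane. Theorem 3 gives this for almost every bandwidth, and Theorem 4 gives it for every bandwidth when the Hausdorff and Minkowski dimensions agree.

## A Proofs for Section 3

We use two standard inequalities. First, let $\kappa$ be a probability measure, let $|f|\le1$, and let $\ell$ be dyadic. Majorizing the indicator of a ball by a Gaussian, and then summing over cubes, gives
$$\int_{|\zeta|\le2\ell}|\widehat{f\kappa}(\zeta)|^2d\zeta\le C\ell^d\iint e^{-\ell^2|x-y|^2/2}d\kappa(x)d\kappa(y)\le C\ell^d\,m(\kappa,1/\ell).\tag{3}$$

Second, let $\Psi_x$ be a bounded measurable family in a separable Hilbert space, and let $P$ be an orthogonal projection of rank at most $n$. With $\Sigma=\int\Psi_x\Psi_x^*\,d\mu(x)$, the inequality $\operatorname{tr}(P\Sigma)\le\sqrt n\,\|\Sigma\|_{\rm HS}$ reads
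$$\int\|P\Psi_x\|^2d\mu(x)\le\Big(n\iint|\langle\Psi_x,\Psi_y\rangle|^2d\mu(x)d\mu(y)\Big)^{1/2}.\tag{4}$$

*Proof of Lemma 1.* Let $\zeta=\xi-\xi'$, where $\xi,\xi'$ are independent with law $G$. In both parts, the event $|\zeta|\le1$ contributes at most $Cm(G,1)$. This is at most $CS$, because $m(\mu,1)\ge2^{-d}$. It remains to show that each event $\ell/2<|\zeta|\le\ell$, with $\ell$ dyadic and $2\le\ell\le4R$, contributes at most $Cm(\mu,1/\ell)m(G,\ell)$.

(a) Condition on $|\xi|=r$ and $|\xi'|=r'$. Then
$$|\zeta|^2=(r-r')^2+2rr'v,$$
where $v$ is one minus the cosine of the angle between $\xi$ and $\xi'$. Since $d\ge3$, the density of $v$ on $[0,2]$ is $c\,(v(2-v))^{(d-3)/2}\le Cv^{(d-3)/2}$.

At $|\zeta|=t$ we have $v\le t^2/(2rr')$ and $dv/dt=t/(rr')$. So the conditional density of $|\zeta|$ is at most $Ct^{d-2}R^{1-d}\,1[t\ge|r-r'|]$. The law of $\zeta$ is rotation invariant. On $\ell/2<|\zeta|\le\ell$, its unconditional density is therefore at most
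$$C\ell^{-1}R^{1-d}\;\mathbb P\big(\big||\xi|-|\xi'|\big|\le\ell\big).$$
The shell $\{\xi':||\xi'|-r|\le\ell\}$ meets at most $C(R/\ell)^{d-1}$ dyadic cubes of side $\ell$. Hence this density is at most $C\ell^{-d}m(G,\ell)$. Now apply (3) to $\mu$.

(b) The event has probability at most $Cm(G,\ell)$. Given $\zeta$ in this range, $g^\top\zeta$ has a density bounded by $C\ell^{-d}$ and supported in $B(0,2\ell)$. Since $\widehat{g\mu}(\zeta)=\hat\mu(g^\top\zeta)$, inequality (3) again gives the claim. ∎

**Lemma 2.** Let $J\ge2$, let $\delta\in(0,1)$, and let $\ell_0$ be dyadic. Let $\kappa$ be a probability measure concentrated on a ball of radius $2^J\ell_0$. Put $L=\exp(C\sqrt{J\log J})$. There are at most $L\log(2/\delta)$ disjoint Borel sets, of total measure at least $1-\delta$, such that the normalized restriction $\kappa'$ of $\kappa$ to each of them satisfies
$$N(\kappa',\ell)\,m(\kappa',\ell)\le L\qquad\text{for all dyadic }\ell\ge\ell_0.\tag{5}$$
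If $\kappa$ is rotation invariant, so are the sets.

*Proof.* Put $b=\lceil\sqrt{J\log J}\rceil$, $q=\lceil J/b\rceil$, and $\ell_i=2^{bi}\ell_0$ for $0\le i<q$. The ball is a union of $M\le C2^{dJ}$ sets of diameter at most $\ell_0$. Thus the points with $\kappa(B(x,\ell_0))\le1/(2M)$ have total measure at most $1/2$.

Classify the other points by the dyadic numbers $t_i$ with
$$t_i<\kappa(B(x,\ell_i))\le2t_i,\qquad 0\le i<q .$$
There are at most $T=(CJ)^q$ classes, so some class $E$ has $\kappa(E)\ge1/(2T)$. It is rotation invariant if $\kappa$ is. Let $\kappa'$ be the normalized restriction to $E$.

A maximal subset of $E$ with mutual distances greater than $2\ell_i$ has at most $1/t_i$ points. Hence $N(\kappa',\ell_i)\le C/t_i$. A cube of side $\ell_i$ is a union of $C$ sets of diameter at most $\ell_i$, so $m(\kappa',\ell_i)\le CTt_i$.

For $\ell_i\le\ell\le2^b\ell_i$, the product in (5) is therefore at most $C2^{bd}T\le L$. For $\ell\ge2^J\ell_0$ it is at most $C$.

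Remove $E$, renormalize, and repeat. After at most $\lceil2T\log(1/\delta)\rceil$ rounds, the remaining mass is at most $\delta$. ∎

*Proof of Theorems 2 and 3.* If $\Omega$ is a point, then $H\le2^d$ and both claims are clear. Otherwise, dilate positions by a power of two and frequencies by its inverse so that $1/2<\operatorname{diam}\Omega\le1$. This changes none of $n_K$, $H$ and $\Lambda$.

Choose an integer $2\le J\le C\Lambda$ with $2^{J-1}>R_\varepsilon$. Let $\mathfrak T$ be the finite set of tiles with $1\le\ell(Q')\le2^J$ that meet $\Omega\times B(0,2^J)$. Fix an integer $n\ge1$. The first three steps do not use isotropy.

**Step 1: a covering for each measure.** Let $\mu$ be a probability measure on $\Omega$. Apply Lemma 2 to $\mu$ with $\ell_0=2^{-J}$ and $\delta=\varepsilon^2/2$. Apply it also, with $\ell_0=1$ and the same $\delta$, to the normalized restriction of $F$ to each annulus $\{2^i\le|\xi|<2^{i+1}\}$ of positive mass, $0\le i\le J-2$.

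This gives disjoint position sets $E_a$ and disjoint frequency sets $E'_b$, with normalized restrictions $\mu_a$ and $F_b$. Put
$$p_{ab}=\mu(E_a)F(E'_b),\qquad h_{ab}=\min_{0\le j\le J}N(\mu_a,2^{-j})\,N(F_b,2^j).$$
Call $(a,b)$ *hard* if $h_{ab}>C_1\Lambda^5L^2n$, where $C_1$ is a large constant. Let $M(\mu)$ be the sum of $p_{ab}$ over hard pairs.

For each other pair, cover $E_a\times E'_b$ up to a null set by $h_{ab}$ tiles. Cover $\Omega\times\{|\xi|<1\}$ by $C$ more tiles. We obtain $\mathcal T_\mu\subseteq\mathfrak T$ with
$$|\mathcal T_\mu|\le Zn,\qquad \int u_{\mathcal T_\mu}d\mu\le2\varepsilon^2+M(\mu),\qquad Z=C\Lambda^8L^4 .\tag{6}$$
The term $2\varepsilon^2$ accounts for the two remainders from Lemma 2 and for the frequencies $|\xi|\ge2^{J-1}$.

**Step 2: a large covering number forces many hard pairs.** Put $Z'=(2J+2)Z$, so that $Z'\le e^{C\sqrt{\Lambda\log\Lambda}}$. We claim that
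$$H(X,3\varepsilon)>Z'n\quad\Longrightarrow\quad M(\mu)>2\varepsilon^2 .\tag{7}$$
Here $\mu=X$ if $X$ is a measure, and $\mu$ is some probability measure on $\Omega$ if $X=\Omega$. The first case is immediate from (6).

In the second case, suppose that $M(\mu)\le2\varepsilon^2$ for every $\mu$. For $\mathcal T\subseteq\mathfrak T$, the value $u_{\mathcal T}(x)$ depends only on the dyadic cube of side $2^{-J}$ containing $x$. By (6) and the minimax theorem for finite games, there is a random family $\mathcal T\subseteq\mathfrak T$ with $|\mathcal T|\le Zn$ and
$$\mathbb E\,u_{\mathcal T}(x)\le4\varepsilon^2\qquad\text{for every }x\in\Omega .$$

Let $\mathcal T^*$ consist of the tiles that belong to $\mathcal T$ with probability at least $1/(2J+2)$. Then $|\mathcal T^*|\le Z'n$. Each point $(x,\xi)$ lies in at most $J+1$ tiles of $\mathfrak T$. If $\mathcal T^*$ misses this point, then $\mathcal T$ misses it with probability at least $1/2$. Hence $u_{\mathcal T^*}\le8\varepsilon^2$ on $\Omega$, and $H(\Omega,3\varepsilon)\le Z'n$. This proves (7).

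**Step 3: hard pairs contribute to the error.** Let $V\subseteq L_2(F)$ have dimension at most $n$, and let $g$ be a linear map of $\mathbb R^d$. The restrictions of the functions in $V$ to $E'_b$ form a subspace $V_b\subseteq L_2(F_b)$ of dimension at most $n$. Since the sets $E'_b$ are disjoint,
$$\operatorname{dist}(\Phi_{gx},V)^2\ge\sum_bF(E'_b)\operatorname{dist}_{L_2(F_b)}(\Phi_{gx},V_b)^2 .\tag{8}$$
Each $\Phi_{gx}$ is a unit vector in $L_2(F_b)$. Integrating over the sets $E_a$ and using (4), we get
$$\int\operatorname{dist}(\Phi_{gx},V)^2d\mu(x)\ge\sum_{(a,b)\text{ hard}}p_{ab}\Big(1-\sqrt{n\,\mathcal E(g\mu_a,F_b)}\Big).\tag{9}$$

Let $S_{ab}$ be the sum in Lemma 1 for $(\mu_a,F_b)$. By (5), $S_{ab}\le(J+1)L^2/h_{ab}$. If $C_1$ is large enough, every hard pair therefore satisfies
$$n\,CS_{ab}\le\tfrac14\Lambda^{-4},\tag{10}$$
where $C$ is the constant of Lemma 1.

**Step 4: proof of Theorem 2.** Take $n=n_K(X,\varepsilon)$, which is at least $1$, and take $g$ to be the identity. Suppose that $H(X,3\varepsilon)>Z'n$, and let $\mu$ be given by (7). The measures $F_b$ are rotation invariant. By Lemma 1(a) and (10), the right side of (9) is at least $M(\mu)/2>\varepsilon^2$. Since $V$ was arbitrary, this contradicts the definition of $n$. Hence $H(X,3\varepsilon)\le Z'n_K(X,\varepsilon)$.

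**Step 5: proof of Theorem 3.** Theorem 1 and (1) give $d_K(\gamma UX)\le d_{\rm ph}(X)$ for every $(\gamma,U)$. For the converse it is enough to treat $\gamma\in[1,2]$, since the result can then be applied to each dyadic dilate of $X$.

Let $n$ be the largest integer with $Z'n<H(X,3\varepsilon)$. If $n\ge1$, take $\mu$ from (7). This choice does not depend on the random map $g=\gamma U$. By Lemma 1(b), (10) and Jensen's inequality,
$$\mathbb E\sum_{(a,b)\text{ hard}}p_{ab}\sqrt{n\,\mathcal E(g\mu_a,F_b)}\le\tfrac12\Lambda^{-2}M(\mu).$$
By Markov's inequality, with probability at least $1-\Lambda^{-2}$ the right side of (9) is at least $M(\mu)/2>\varepsilon^2$. On this event,
$$n_K(gX,\varepsilon)\ge n+1\ge H(X,3\varepsilon)/Z'.$$
The same inequality is trivial if $n=0$.

The failure probabilities are summable along $\varepsilon=2^{-i}$. Also $Z'=\varepsilon^{-o(1)}$, because $\alpha>0$. The Borel–Cantelli lemma and the monotonicity of $H$ in $\varepsilon$ give $d_K(gX)\ge d_{\rm ph}(X)$ almost surely. ∎

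## B Proofs for Section 4: the planar case

We remove a small set of directions from each feature $\Phi_x$. Up to a small error, this deletes the kernel entries for which $x-y$ points in a removed direction. The distances between the remaining pairs are then evenly distributed. Constants in Lemma 3 and its proof may depend on $s$ and $p$.

**Lemma 3.** Let $0<s\le2$, $A\ge1$ and $h>0$. Let $p\ge2$ be an integer and let $R\ge4$ be dyadic. Let $\mu$ be a probability measure on a compact set $\Omega\subset\mathbb R^2$ of diameter at most $1$. Assume the following.

1. For all $x$ and all $r\ge1/R$, we have $\mu(B(x,r))\le Ar^s$.
2. For $1/R\le r\le1$, the set $\Omega$ is a union of at most $Ar^{-s}$ sets of diameter at most $r$.
3. $G$ is a rotation-invariant probability measure on $\{R_0\le|\xi|<2R_0\}$, where $R_0\in[1,R/2]$ is dyadic, and $m(G,\ell)\le\ell^s/h$ for all dyadic $\ell\ge1$.

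Put $W=CA^{2p+1}R^{8/p}\log R$. Then every subspace $V\subseteq L_2(G)$ with $\dim V\le h/W$ satisfies
$$\int\operatorname{dist}(\Phi_x,V)^2d\mu(x)\ge\tfrac12 .$$

*Proof.* Write $e_\theta=(\cos\theta,\sin\theta)$. We construct Borel cutoffs $a_x(\theta)\in[0,1]$ such that the functions $\Psi_x(re_\theta)=a_x(\theta)\Phi_x(re_\theta)$ satisfy
$$\int\|\Phi_x-\Psi_x\|^2d\mu\le\frac1{16},\qquad\iint|\langle\Psi_x,\Psi_y\rangle|^2d\mu\,d\mu\le\frac{W}{256\,h}.\tag{11}$$
This suffices. Indeed, if $P$ projects onto $V$, then (4) gives $\int\|P\Psi_x\|^2d\mu\le1/16$. The triangle inequality then gives $\int\|P\Phi_x\|^2d\mu\le1/4$.

Four dyadic cubes of side $2R_0$ carry $G$, so $h\le16R_0^s$. Summing over dyadic distances and using assumption 1, we get
$$\iint(1+R_0|x-y|)^{-s}d\mu\,d\mu\le CAR_0^{-s}\log R\le\frac{CA\log R}{h}.\tag{12}$$
The decay of the Bessel function $J_0$ gives $|\hat G(z)|^2\le C(1+R_0|z|)^{-1}$. For $s\le1$, inequality (12) thus proves (11) with $a_x\equiv1$. From now on, $s>1$.

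**Step 1: the cutoffs.** Put $\Delta=R^{-1/p}$ and $r_j=\Delta^j$, so that $r_p=1/R$. Let $\tau>0$ be a small constant. Call $x\in\Omega$ *light* if $\mu(B(x,r_j))<\tau r_j^s/A$ for some $1\le j\le p$. By assumption 2, the light points have total measure at most $p\tau$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-5,5]$ and vanishes outside $[-10,10]$. Define
$$v_x(\theta)=\sum_{j=1}^{p-1}\frac1{A\Delta r_j^s}\int_{B(x,3r_j)}\chi\Big(\frac{(z-x)\cdot e_\theta}{r_{j+1}}\Big)d\mu(z).$$
Put $a_x=0$ for light $x$, and $a_x(\theta)=\chi(\tau v_x(\theta))$ otherwise.

The average over $\theta$ of the $j$th integrand is at most $C\min(1,r_{j+1}/|z-x|)$. Since $s>1$, a geometric sum over dyadic distances bounds its integral by $CAr_j^{s-1}r_{j+1}=CA\Delta r_j^s$. So $v_x$ has average at most $C$.

By Markov's inequality, $a_x(\theta)\neq1$ on a set of $\mu\otimes\frac{d\theta}{2\pi}$-measure at most $C\tau$. Fix $\tau$ so that this is at most $1/16$. Since $G$ is rotation invariant, the first part of (11) follows.

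The cutoffs are $\pi$-periodic. Differentiation gives $|v_x'|\le C\Delta^{-2}$ and $|v_x''|\le C\Delta^{-3}$. Hence $\|a_xa_y\|_{C^2}\le C\Delta^{-4}$.

**Step 2: the new inner products.** Let $x-y=te_{\theta_0}$, let $f=a_xa_y$, and write $\hat G(z)=k_0(|z|)$. By $\pi$-periodicity, $f-f(\theta_0)$ vanishes at both zeros of $\sin(\theta-\theta_0)$. So
$$f(\theta)-f(\theta_0)=\sin(\theta-\theta_0)f_1(\theta),\qquad\|f_1\|_{C^1}\le C\|f\|_{C^2},$$
with $f_1$ of period $2\pi$. One integration by parts gives
$$\Big|\int_0^{2\pi}\big(f(\theta)-f(\theta_0)\big)e^{irt\cos(\theta-\theta_0)}d\theta\Big|\le\frac{C\Delta^{-4}}{rt}.$$
The left side is also at most $2\pi$. Integrating over the radial part of $G$, we obtain
$$|\langle\Psi_x,\Psi_y\rangle|\le a_x(\theta_0)\,|k_0(t)|+\frac{C\Delta^{-4}}{1+R_0t}.\tag{13}$$
Since $s\le2$, inequality (12) bounds the mean square of the last term by $CAR^{8/p}\log R/h$.

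**Step 3: the remaining distances.** Fix $y\in\Omega$ and $t\in[1/R,1]$. Let $E_t$ be the set of $x\in\Omega$ such that $t\le|x-y|\le t+1/R$ and $a_x$ does not vanish in the direction of $x-y$. We claim that
$$\mu(E_t)\le CA^{2p+1}\Delta^{-2}\,\frac{t^{s-1}}R .\tag{14}$$

Let $j_0\ge1$ be minimal with $r_{j_0}\le\Delta t$. Then $r_{j_0}>\Delta^2t$. If $j_0\ge p$, then $Rt<\Delta^{-2}$, and (14) follows from $\mu(E_t)\le A(2t)^s$.

Assume $j_0<p$. Let $P_j$ be a maximal subset of $E_t$ with mutual distances greater than $2r_j$. No point of $E_t$ is light. The balls of radius $r_{j_0}$ about the points of $P_{j_0}$ are disjoint and lie in $B(y,3t)$. Therefore
$$|P_{j_0}|\le CA^2(t/r_{j_0})^s .$$

Let $j_0\le j<p$, let $x\in P_j$, and let $e_\theta$ be the direction of $x-y$. For $x'\in E_t\cap B(x,2r_j)$ we have
$$|x'-y|^2-|x-y|^2=2|x-y|\,(x'-x)\cdot e_\theta+|x'-x|^2 .$$
The left side is at most $3t/R$ in absolute value. Since $r_j\le\Delta t$ and $1/R\le r_{j+1}$, it follows that
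$$|(x'-x)\cdot e_\theta|\le\frac3{2R}+\frac{2r_j^2}t\le4r_{j+1}.$$
Thus $B(x',r_{j+1})$ lies in the strip $\{z\in B(x,3r_j):|(z-x)\cdot e_\theta|\le5r_{j+1}\}$.

Because $a_x(\theta)\ne0$, we have $v_x(\theta)\le10/\tau$. The strip therefore has measure at most $CA\Delta r_j^s$. The balls $B(x',r_{j+1})$ with $x'\in P_{j+1}$ are disjoint, and each has measure at least $\tau r_{j+1}^s/A$. Since the balls $B(x,2r_j)$, $x\in P_j$, cover $E_t$, we conclude that
$$|P_{j+1}|\le CA^2\Delta^{1-s}|P_j| .$$
Iterating gives
$$|P_p|\le CA^{2p}(t/r_{j_0})^s(Rr_{j_0})^{s-1}\le CA^{2p}\Delta^{-2}(Rt)^{s-1}.$$
Finally, $\mu(E_t)\le|P_p|\,A(2/R)^s$, which proves (14).

**Step 4: summation over distances.** On an interval $I$ of length $1/R$,
$$\max_I|k_0|^2\le2R\int_I\big(|k_0|^2+R^{-2}|k_0'|^2\big)dt .$$
Apply (14) with $t=1/R,2/R,\dots,1$. For each $y$, the integral in $x$ of the square of the first term in (13) is then at most
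$$AR^{-s}+CA^{2p+1}\Delta^{-2}\int_{1/R}^2\big(|k_0|^2+R^{-2}|k_0'|^2\big)\,t^{s-1}dt .\tag{15}$$
Here $AR^{-s}\le CA/h$ accounts for the points with $|x-y|\le1/R$.

Apply (3) to $G$ with the multipliers $1$, $\xi_1/R$ and $\xi_2/R$. In polar coordinates this gives, for dyadic $T\le2$,
$$\int_0^T\big(|k_0|^2+R^{-2}|k_0'|^2\big)\,t\,dt\le CT^2m(G,1/T)\le\frac{CT^{2-s}}h .$$
So each interval $[T/2,T]$ contributes at most $C/h$ to the integral in (15). Hence (15) is at most $CA^{2p+1}R^{2/p}\log R/h$. Together with Step 2, this proves the second part of (11). ∎

*Proof of Theorem 4 for $d=2$.* Theorem 1 and the computation in Section 4 give $d_K(\Omega)\le d_{\rm ph}(\Omega)=D_K(s)$.

For the converse, rescale by a power of two so that $\operatorname{diam}\Omega\le1$. This changes $\mathcal C_s$ only by a bounded factor. Fix $p\ge2$ and $0<\eta<s$. By Frostman's lemma, there is a probability measure $\mu$ on $\Omega$ with $\mu(B(x,r))\ll r^{s-\eta}$.

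Since $\alpha>0$, for small $\varepsilon$ we can choose $J\ge2$ such that $R=2^J$ satisfies $2R_\varepsilon<R\le\varepsilon^{-C_K}$, where $C_K$ depends only on the kernel. The upper Minkowski dimension of $\Omega$ is $s$, so assumptions 1 and 2 of Lemma 3 hold with $A\ll R^\eta$.

Decompose $F$ into rotation-invariant pieces $F_b$ as in Step 1 of Appendix A. Put
$$h_b=\min\{\ell^sN(F_b,\ell):\ell\ge1\text{ dyadic}\}.$$
By (5), $F_b$ satisfies assumption 3 with $h=h_b/L$.

Let $n=n_K(\Omega,\varepsilon)$. By (8) and Lemma 3, the pieces with $h_b\ge LWn$ have total $F$-mass at most $2\varepsilon^2$. Cover each other piece at cost $h_b$, and cover $\{|\xi|<1\}$ by four unit cubes. The uncovered mass is at most $2\varepsilon^2+\varepsilon^2+\varepsilon^2/2<4\varepsilon^2$. Hence
$$\mathcal C_s(2\varepsilon)\le4+JL^2\log(4/\varepsilon^2)\,W\,n_K(\Omega,\varepsilon).$$
Since $J$ and $L$ are $\varepsilon^{-o(1)}$, this gives
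$$D_K(s)\le d_K(\Omega)+C_K\big((2p+1)\eta+8/p\big).$$
Letting $\eta\to0$ and then $p\to\infty$ completes the proof. ∎
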